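\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{assum}{Assumption}

\newcommand{\poa}{\mathrm{PoA}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Asp}{\mathcal{A}_{\mathrm{sp}}}
\newcommand{\Aall}{\mathcal{A}_{\mathrm{all}}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf On the possible shapes of the Price of Anarchy\\ as a function of fleet size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A share $\alpha$ of the traffic in a two-terminal network forms a coordinated fleet, and the other drivers route selfishly. We ask which curves $\alpha\mapsto\poa(\alpha)$ the Price of Anarchy can follow, up to an arbitrarily small uniform error, when the link delays range over all smooth increasing convex functions. On every series-parallel network with at least two paths, the possible continuous curves are exactly the non-increasing functions $\varphi$ with $\varphi(1)=1$ and $\int_0^1(\varphi(\alpha)-1)(1-\alpha)^{-2}d\alpha\le1$. On one fixed network with five nodes and ten links, and on every sufficiently large one-way grid, every continuous function $\varphi\ge1$ with $\varphi(1)=1$ is possible. With affine delays, and a network that is allowed to grow, any finite set of shares below one can be ranked by efficiency in any prescribed order.
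\end{abstract}

\section{Introduction}

An operator that routes many vehicles takes into account the delay that they cause to one another, and ignores the delay that they cause to everybody else. When it controls no traffic, the outcome is the Wardrop equilibrium. When it controls all traffic, the outcome is the system optimum. A public authority that watches such a \textit{coordinated fleet} grow needs to know what happens in between.

Toso, Parise, Frasca and Kibangou \cite{toso} phrased this question in terms of the Price of Anarchy (PoA) as a function of the fleet share $\alpha$. Under a strong monotonicity assumption, they showed that this curve is Lipschitz continuous on two-terminal networks and may start with a plateau. Under further assumptions, they showed that it is non-increasing on parallel networks. They asked what remains true for other two-terminal networks and for more general delays. This work answers by describing the whole set of curves that can occur, both on series-parallel networks and over all two-terminal networks.

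\subsubsection*{Contribution}

Call a continuous curve \textit{attainable} on a network if suitable convex delays make the PoA of every equilibrium follow it, uniformly in $\alpha$, to any prescribed accuracy. We prove two main results.

First, on every series-parallel network with at least two paths, a curve $\varphi$ is attainable if and only if it is non-increasing, $\varphi(1)=1$, and
\begin{equation}\label{budget}
J(\varphi):=\int_0^1\frac{\varphi(\alpha)-1}{(1-\alpha)^2}\,d\alpha\le1
\end{equation}
(Theorem~\ref{t:sp}). The inefficiencies at all shares thus draw on a single budget, which depends neither on the delays nor on the size of the network. The bound comes from an exact identity: the total delay of the fleet equals the integral, over the share, of the delay of the selfish drivers. Among acyclic networks, \eqref{budget} holds for all convex delays only on the series-parallel ones.

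Second, there is one network with five nodes and ten links on which \textit{every} continuous $\varphi\ge1$ with $\varphi(1)=1$ is attainable (Theorem~\ref{t:univ}). The same holds for every network that contains it, such as a one-way grid of five by six blocks. The two conditions on $\varphi$ follow from the definition of the PoA. Hence, on general two-terminal networks, convexity of the delays implies no further property of the curve that is preserved under uniform limits.

The delays in Theorem~\ref{t:univ} depend on the target curve, are steep, and need not satisfy the strong monotonicity assumption of \cite{toso}. We therefore also treat affine delays with positive slopes, which do satisfy it. If the network may grow, they produce every ranking of finitely many shares below one (Proposition~\ref{p:aff}). In particular, the monotonicity question of \cite{toso} has a negative answer under that assumption too.

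\subsubsection*{Related work}

Equilibria between fleets and selfish drivers go back to \cite{harker} and were studied further in \cite{yang,nilsson,batti}. In \cite{batti}, a fleet is shown to reduce efficiency on a network with several origin-destination pairs. Together with \cite{toso}, the work closest to ours is \cite{wan}. It proves, for parallel links with convex delays, that the social cost and the average cost of each class do not increase with the size of a single coalition. Neither work determines which curves occur.

A second line of work compares one coalition structure with the Wardrop equilibrium or with the optimum. Coalitions do not increase the total delay above its Wardrop value on parallel links \cite{htw} or on series-parallel networks \cite{bfh}, but they can do so in more general games \cite{ccs}. With $k$ coalitions, the PoA is at most $k$ on parallel links, and it is unbounded on general networks even for $k=2$ \cite{harks}. A benevolent leader that controls a share $\alpha$ can guarantee the ratio $1/\alpha$ on parallel links \cite{rough}; see \cite{swamy,bhs} for other networks. These results bound the inefficiency of one configuration, whereas we prescribe it at all shares simultaneously. The shape of the PoA as a function of the total demand, without a fleet, is studied in \cite{cds,dambrosio}.

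Our Lemma~\ref{l:nest} extends \cite[Lemma 3.2]{wan} and is akin to the nesting property used in \cite{bfh}. Our constructions are assembled from the classical networks of Pigou and Braess \cite{braess}.

\subsubsection*{Paper organization}

Section~\ref{s2} sets up the game and defines attainable curves. Section~\ref{s3} derives a minimization principle for series-parallel networks. The main results are proved in Section~\ref{s4} and illustrated in Section~\ref{s5}. Section~\ref{s6} lists the questions that remain open.

\section{A routing game with one fleet}\label{s2}

A \textit{network} $\cG$ is a finite directed multigraph with one origin and one destination. A \textit{path} is a simple directed path from the origin to the destination, and every link is assumed to lie on a path. The total demand is normalized to one.

\begin{defi}[Delay functions]
A \textit{delay function} is a non-negative, non-decreasing, convex $C^1$ function $d_l$ on $[0,1]$. It is \textit{regular} if it is also $C^2$ and $d_l'(0)>0$.
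\end{defi}

Regular delays are the convex delays of \cite{toso}. Non-regular ones, such as constants, serve as intermediate steps in our constructions.

Given the \textit{fleet share} $\alpha\in[0,1]$, the selfish drivers distribute a flow $1-\alpha$ over the paths, and the fleet distributes a flow $\alpha$. Let $x_l$ and $y_l$ be their respective loads on link $l$, and let $F_l=x_l+y_l$. The \textit{marginal delay} of $l$ is
\begin{equation*}
m_l:=d_l(F_l)+y_l\,d_l'(F_l).
\end{equation*}
Delays and marginal delays add along paths. We write $\theta=\theta(F)$ for the minimum delay of a path and $\mu$ for the minimum marginal delay of a path. When the load is clear, $d_l$ stands for $d_l(F_l)$.

\begin{defi}[Equilibria]
A pair of path flows is an \textit{equilibrium} if the selfish drivers use only paths of delay $\theta$ and the fleet uses only paths of marginal delay $\mu$.
\end{defi}

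By convexity, the second condition says that $y$ minimizes $\sum_l y_ld_l(x_l+y_l)$ given $x$. Equilibria exist, because they solve a variational inequality with a continuous operator on a compact convex set \cite{vis}.

The \textit{total delay} is $T(F):=\sum_lF_ld_l(F_l)$, and $T^\omega$ is its minimum over the loads of unit flows. For regular delays $T^\omega>0$, and the PoA of an equilibrium is $T(F)/T^\omega$. At $\alpha=1$, the equilibria are the minimizers of $T$.

\begin{defi}[Attainable curves]
A continuous function $\varphi$ on $[0,1]$ is \textit{attainable} on $\cG$ if, for every $\eps>0$, there are regular delays on $\cG$ such that
\begin{equation*}
|T(F)/T^\omega-\varphi(\alpha)|<\eps
\end{equation*}
for every $\alpha\in[0,1]$ and every equilibrium at share $\alpha$. The set of attainable curves is denoted by $\cA(\cG)$.
\end{defi}

Clearly, $\cA(\cG)$ is contained in
\begin{equation*}
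\Aall:=\{\varphi\in C([0,1]):\ \varphi\ge1,\ \varphi(1)=1\}.
\end{equation*}

It is easier to work with total delays than with ratios. We say that given delays \textit{$\eps$-realize} a continuous function $\psi$ if $|T(F)-\psi(\alpha)|<\eps$ for every share and every equilibrium. Two facts will be used without comment. Multiplying all delays by a positive constant preserves equilibria and scales $T$. If two networks are joined in series, an equilibrium restricts to an equilibrium of each, with the same share, and the total delays add.

\begin{lem}\label{l:reg}
Let $q$ stand for $T$ or for $\theta$, and let $\psi$ be continuous. Suppose that some delays satisfy $|q(F)-\psi(\alpha)|<\eps$ for every share and every equilibrium. Then so do all delays that are close enough to them in the $C^1$ norm, and these include regular polynomial delays.
\end{lem}
\begin{proof}
Otherwise, take delays converging in $C^1$ to the given ones, with shares and equilibria that violate the inequality. Along a subsequence, the shares and the path flows converge. A path with positive limiting flow is eventually used, so the limit is an equilibrium for the given delays. It violates the inequality, a contradiction.

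The Bernstein polynomials $B_nd_l$ are non-negative, non-decreasing and convex on $[0,1]$, and they converge to $d_l$ in $C^1$ \cite{lorentz}. The delays $B_nd_l(t)+t/n$ are therefore regular and converge to $d_l$ in $C^1$.
\end{proof}

We say that $\cG$ \textit{contains} a network $\cH$ if the links of $\cH$ can be identified with distinct links of $\cG$, and other links of $\cG$ can be designated as \textit{connectors}, with the following property. Take the paths of $\cG$ that use only links of $\cH$ and connectors, and delete their connectors. The resulting sets of links are exactly the paths of $\cH$. For instance, a subdivision of $\cH$ contains $\cH$.

\begin{lem}\label{l:transfer}
Let $\varphi\in\Aall$. Suppose that, for every $\eps>0$, some delays on $\cH$ $\eps$-realize $\varphi$. Then $\varphi$ is attainable on every network that contains $\cH$.
\end{lem}
\begin{proof}
Give the connectors zero delay. Give the remaining links outside $\cH$ a constant delay larger than $\sum_{l\in\cH}(d_l(1)+d_l'(1))$, so that no equilibrium uses them. Every equilibrium then induces an equilibrium of $\cH$ with the same total delay. By Lemma~\ref{l:reg}, some regular delays on the larger network also $\eps$-realize $\varphi$. Taking $\alpha=1$ gives $|T^\omega-1|<\eps$. For $\eps<1$, the PoA thus differs from $\varphi$ by at most $\eps(1+\max\varphi)/(1-\eps)$.
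\end{proof}

\begin{rem}\label{r:aff}
If the delays are affine with slopes $s_l\ge0$, all equilibria at a given share have the same total delay. Indeed, let $\Delta$ denote the difference between two of them. The equilibrium conditions give
\begin{equation*}
0\ge\sum_l(\Delta d_l\Delta x_l+\Delta m_l\Delta y_l)=\sum_ls_l\big((\Delta F_l)^2+(\Delta y_l)^2\big).
\end{equation*}
So $d_l$, $m_l$ and $s_ly_l^2$ agree, and hence so does $T=(1-\alpha)\theta+\alpha\mu-\sum_ls_ly_l^2$.
\end{rem}

\section{A minimization principle for series-parallel networks}\label{s3}

A network is \textit{series-parallel} if it is a single link, or if it is obtained by joining two series-parallel networks in series or in parallel.

\begin{assum}\label{a:sp}
The network is series-parallel and the delays are regular.
\end{assum}

The topology enters this section only through the next lemma.

\begin{lem}\label{l:nest}
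Let Assumption~\ref{a:sp} hold. At any equilibrium, every path of delay $\theta$ has marginal delay $\mu$.
\end{lem}
\begin{proof}
We prove a more general statement by induction on the network. Let $d\le m$ be link weights, and consider a path flow, possibly zero, that uses only $m$-shortest paths. Suppose that $m_l=d_l$ on every link without flow. We claim that every $d$-shortest path is $m$-shortest.

This is trivial for a single link. In a composition of $\cG_1$ and $\cG_2$, the hypotheses pass to both components. The series case follows at once.

In the parallel case, let $\theta_i$ and $\mu_i$ be the minimum $d$-length and $m$-length of a path in $\cG_i$. Let $p$ be a $d$-shortest path, say in $\cG_1$. By induction its $m$-length is $\mu_1$, so we need $\mu_1\le\mu_2$. If $\cG_1$ carries flow, this holds by hypothesis. Otherwise $\mu_1=\theta_1\le\theta_2\le\mu_2$.
\end{proof}

\begin{prop}\label{p:min}
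Let Assumption~\ref{a:sp} hold. All equilibria at share $\alpha$ have the same aggregate load $F(\alpha)$. It is the unique minimizer of
\begin{equation}\label{obj}
T(F)-(1-\alpha)\,\theta(F)
\end{equation}
over the loads of unit flows.
\end{prop}
\begin{proof}
Fix an equilibrium with loads $x$, $y$ and $F$. For every link $l$ and every $t\in[0,1]$, we claim that
\begin{equation}\label{tangent}
(t-x_l)\,d_l(t)\ge y_ld_l(F_l)+m_l(t-F_l),
\end{equation}
with strict inequality if $t\ne F_l$. The difference of the two sides is
\begin{equation*}
(t-x_l)\big(d_l(t)-d_l(F_l)\big)-y_ld_l'(F_l)(t-F_l).
\end{equation*}
If $t\ge x_l$, convexity bounds this from below by $d_l'(F_l)(t-F_l)^2$, and $d_l'(F_l)>0$. If $t<x_l\le F_l$, the first product is positive and the subtracted one is non-positive. This proves the claim.

Let $\bar F$ be the load of any unit flow. Since $x$ is the load of a flow of value $1-\alpha$, we have $\sum_lx_ld_l(\bar F_l)\ge(1-\alpha)\theta(\bar F)$, with equality for $\bar F=F$. By Lemma~\ref{l:nest}, both classes use only paths of marginal delay $\mu$. Hence $\sum_lm_lF_l=\mu\le\sum_lm_l\bar F_l$. Summing \eqref{tangent} with $t=\bar F_l$, we get
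\begin{align*}
T(\bar F)-(1-\alpha)\theta(\bar F)&\ge\sum_l(\bar F_l-x_l)d_l(\bar F_l)\\
&\ge\sum_ly_ld_l(F_l)\\
&=T(F)-(1-\alpha)\theta(F).
\end{align*}
The second inequality is strict if $\bar F\neq F$.
\end{proof}

Under Assumption~\ref{a:sp} we may thus write $\theta(\alpha)$, $T(\alpha)$ and $\poa(\alpha)$ for the values at $F(\alpha)$. For a continuous function $\vartheta$, define
\begin{equation*}
(K\vartheta)(\alpha):=(1-\alpha)\vartheta(\alpha)+\int_0^\alpha\vartheta(a)\,da .
\end{equation*}
The operator $K$ is linear, fixes constants, and does not increase the uniform norm.

\begin{prop}\label{p:int}
Let Assumption~\ref{a:sp} hold. Then $\theta(\alpha)$ is continuous and non-increasing, and the total delay of the fleet is $\int_0^\alpha\theta(a)\,da$. Consequently,
\begin{equation}\label{TK}
T(\alpha)=(K\theta)(\alpha),\qquad T^\omega=\int_0^1\theta(a)\,da.
\end{equation}
\end{prop}
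\begin{proof}
The load $F(\alpha)$ is the unique minimizer of a jointly continuous function on a fixed compact set. It is therefore continuous in $\alpha$, and so is $\theta(\alpha)$. Let $U(\alpha)$ be the minimum of \eqref{obj}. This is the total delay of the fleet, so $U(0)=0$.

For $\alpha<\beta$, use $F(\alpha)$ as a competitor at share $\beta$, and $F(\beta)$ as a competitor at share $\alpha$. This gives
\begin{equation*}
(\beta-\alpha)\theta(\beta)\le U(\beta)-U(\alpha)\le(\beta-\alpha)\theta(\alpha).
\end{equation*}
Hence $\theta$ is non-increasing and $U'=\theta$. Adding the delay $(1-\alpha)\theta(\alpha)$ of the selfish drivers gives \eqref{TK}.
\end{proof}

\section{Attainable Price of Anarchy curves}\label{s4}

Both main constructions use links whose slope is prescribed as a function of their delay. Let $\sigma$ be an increasing Lipschitz bijection of $[0,\infty)$, and let $\kappa\in[0,1]$ and $c,\eta>0$. The equation
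\begin{equation}\label{ode}
\delta'(t)=\sigma\big(\delta(t)/\eta\big),\qquad\delta(\kappa)=c\eta,
\end{equation}
has a unique solution on $[0,1]$, which is positive because $\sigma(0)=0$. It is increasing, hence so is its derivative, and thus $\delta$ is a delay function. On a link with this delay, set $r_l:=d_l/\eta$. Then
\begin{equation}\label{steep}
m_l=\eta r_l+y_l\sigma(r_l),\quad
|F_l-\kappa|\le\frac{\eta\,|r_l-c|}{\min\{\sigma(r_l),\sigma(c)\}},
\end{equation}
where the inequality follows from the mean value theorem.

For small $\eta$, such a link behaves like a road of capacity $\kappa$. If the fleet keeps its marginal delay near one, then $r_l$ is close to $\sigma^{-1}(1/y_l)$. The link thus converts the load of the fleet into a small delay of our choice, to which the selfish drivers react.

\subsection{Series-parallel networks}

With $J$ as in \eqref{budget}, let
\begin{equation*}
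\Asp:=\{\varphi\in\Aall:\ \varphi\text{ is non-increasing},\ J(\varphi)\le1\}.
\end{equation*}

\begin{lem}\label{l:K}
A function $\varphi$ belongs to $\Asp$ if and only if $\varphi=K\vartheta$ for some continuous non-increasing $\vartheta\ge0$ with $\int_0^1\vartheta=1$. In that case $J(\varphi)=1-\vartheta(1)$.
\end{lem}
\begin{proof}
Let $\varphi$ and $\vartheta$ be continuous on $[0,1)$, and set
\begin{equation*}
V(\alpha):=\int_0^\alpha(\vartheta(a)-1)\,da,\quad J_\alpha:=\int_0^\alpha\frac{\varphi(a)-1}{(1-a)^2}\,da.
\end{equation*}
On $[0,1)$, the equation $\varphi=K\vartheta$ reads $\varphi-1=V+(1-\alpha)V'$. This is equivalent to $V=(1-\alpha)J_\alpha$, and hence to
\begin{equation}\label{inv}
\vartheta(\alpha)=1+\frac{\varphi(\alpha)-1}{1-\alpha}-J_\alpha .
\end{equation}

Let $\vartheta$ be as in the statement and $\varphi=K\vartheta$. Then $\varphi(\alpha)=\int_0^1\max\{\vartheta(a),\vartheta(\alpha)\}\,da$ is non-increasing, and $\varphi(1)=1$. The fraction in \eqref{inv} is the average of $\vartheta(\alpha)-\vartheta(a)$ over $a\in[\alpha,1]$, so it tends to zero as $\alpha\to1$. Thus $J(\varphi)=1-\vartheta(1)\le1$.

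Conversely, let $\varphi\in\Asp$ and define $\vartheta$ by \eqref{inv}. For $\alpha<\beta<1$,
\begin{equation*}
\vartheta(\alpha)-\vartheta(\beta)=\frac{\varphi(\alpha)-\varphi(\beta)}{1-\alpha}+\int_\alpha^\beta\frac{\varphi(a)-\varphi(\beta)}{(1-a)^2}\,da,
\end{equation*}
which is non-negative. For $\alpha\ge1/2$, monotonicity of $\varphi$ gives
\begin{equation*}
0\le\frac{\varphi(\alpha)-1}{2(1-\alpha)}\le J_\alpha-J_{2\alpha-1},
\end{equation*}
and the right side tends to zero as $\alpha\to1$. So $\vartheta$ extends continuously to $\vartheta(1)=1-J(\varphi)\ge0$. By continuity, $\varphi=K\vartheta$ also at $\alpha=1$, which gives $\int_0^1\vartheta=1$.
\end{proof}

\begin{thm}[Series-parallel curves]\label{t:sp}
Under Assumption~\ref{a:sp}, the curve $\poa(\alpha)$ belongs to $\Asp$ and
\begin{equation}\label{identity}
\int_0^1\frac{\poa(\alpha)-1}{(1-\alpha)^2}\,d\alpha=1-\frac{\theta(1)}{T^\omega}.
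\end{equation}
Moreover, $\cA(\cG)=\Asp$ for every series-parallel network $\cG$ with at least two paths.
\end{thm}
\begin{proof}
By Proposition~\ref{p:int}, we may apply Lemma~\ref{l:K} to $\vartheta=\theta/T^\omega$. This proves the first statement. By Fatou's lemma, $\Asp$ is closed under uniform limits, so $\cA(\cG)\subseteq\Asp$.

A series-parallel network with at least two paths contains the network of two parallel links, by induction on its construction. By Lemma~\ref{l:transfer}, it remains to realize a given $\varphi\in\Asp$ on two parallel links with arbitrary accuracy.

Write $\varphi=K\vartheta$ as in Lemma~\ref{l:K} and fix $\eps>0$. Choose $\alpha_0\in(0,1)$ and a positive piecewise linear $\hat\vartheta$ with $|\hat\vartheta-\vartheta|<\eps$ that equals a constant $c$ on $[0,\alpha_0]$ and decreases strictly on $[\alpha_0,1]$. Define
\begin{equation*}
\sigma(\hat\vartheta(\alpha)):=1/\alpha,\qquad\alpha\in[\alpha_0,1].
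\end{equation*}
Extend $\sigma$ linearly to the origin, and with slope one beyond $c$. Give link 1 the delay \eqref{ode} with $\kappa=1$ and $c\eta\le1/2$. Give link 2 the constant delay $1$.

At any equilibrium $r_1\le c$. So $\theta=\eta r_1\le1/2$, and the selfish drivers use only link 1. There are two cases.
\begin{itemize}
\item If $F_2=0$, then $r_1=c$ and $\alpha\sigma(c)\le1$. Hence $\alpha\le\alpha_0$ and $r_1=\hat\vartheta(\alpha)$.
\item If $F_2>0$, then $m_1\ge1>d_1$. So the fleet uses both links, and $(\alpha-F_2)\sigma(r_1)=1-\eta r_1$. Therefore $\sigma(r_1)\ge1/2$, and $F_2\le2c\eta$ by \eqref{steep}. As $\eta\to0$, every limit point of such pairs $(\alpha,r_1)$ satisfies $\alpha\sigma(r_1)=1$ and $r_1\le c$. This forces $\alpha\ge\alpha_0$ and $r_1=\hat\vartheta(\alpha)$.
\end{itemize}
By compactness, for small $\eta$ we have $|r_1-\hat\vartheta(\alpha)|<\eps$ at every share and every equilibrium. Divide both delays by $\eta$ and apply Lemma~\ref{l:reg} with $q=\theta$. We obtain regular delays with $|\theta(\alpha)-\vartheta(\alpha)|<2\eps$ for all $\alpha$. By \eqref{TK}, they $2\eps$-realize $K\vartheta=\varphi$.
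\end{proof}

The theorem settles worst-case questions about these curves. For instance, it bounds the length of the initial plateau studied in \cite{toso,wan}.

\begin{cor}
Under Assumption~\ref{a:sp}, $\poa(\alpha)\le1/\alpha$ for every $\alpha\in(0,1]$, and this bound cannot be improved. In particular, $\poa(\alpha)=\poa(0)$ implies $\alpha\le1/\poa(0)$.
\end{cor}
\begin{proof}
The case $\alpha=1$ is trivial. For $\alpha<1$ and $\varphi\in\Asp$, monotonicity gives $1\ge J(\varphi)\ge(\varphi(\alpha)-1)\alpha/(1-\alpha)$, which is the bound. For any $\beta\in(\alpha,1)$, the continuous function that equals $1/\beta$ on $[0,\alpha]$, equals $1$ on $[\beta,1]$ and is affine in between belongs to $\Asp$. Letting $\beta\to\alpha$ proves tightness.
\end{proof}

Let $\cW$ be the Wheatstone network, formed by links 1--5 of Table~\ref{tab}. It is the obstruction to \eqref{budget}.

\begin{prop}\label{p:conv}
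On every acyclic network that is not series-parallel, some curve $\varphi$ with $J(\varphi)=\infty$ is attainable.
\end{prop}
\begin{proof}
An acyclic two-terminal network that is not series-parallel has a subgraph that is a subdivision of $\cW$ \cite{duffin,vtl}. Connect the origin to its first node, and its last node to the destination. By acyclicity, these connections meet neither each other nor the rest of the subgraph. So the network contains $\cW$.

On $\cW$, take $d_1(t)=d_4(t)=t$, $d_2=d_3=3/4$ and $d_5=0$. Send a selfish flow $z=\min\{1-\alpha,1/2\}$ along the path $(1,5,4)$. Split the remaining flow of each class evenly between $(1,2)$ and $(3,4)$. Links 1 and 4 have delay $(1+z)/2\le3/4$, with equality if $z<1-\alpha$, and marginal delay $(1+z+\alpha)/2\ge3/4$. So this is an equilibrium, and its total delay is $5/4+z/4+z^2/2$.

Multiply the delays by $4/5$. By Remark~\ref{r:aff} and Lemma~\ref{l:transfer}, the curve $\varphi=1+z/5+2z^2/5$ is attainable. Since $\varphi(\alpha)-1\ge(1-\alpha)/5$ for $\alpha\ge1/2$, we have $J(\varphi)=\infty$.
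\end{proof}

\subsection{A network on which every curve is attainable}

Let $\cW^+$ be the network of Table~\ref{tab}, with origin $o$ and destination $w$. Its paths are the \textit{upper} paths $(1,2)$ and $(1,6)$, the \textit{lower} paths $(3,4)$ and $(7,4)$, the \textit{zigzag} $(1,5,4)$, and the direct link 8. Let $\cU$ be $\cW^+$ followed in series by two parallel links 9 and 10. It has five nodes and ten links.

\begin{table}[t]
\caption{The network $\cW^+$ and the delays used in Proposition~\ref{p:main}.}
\label{tab}
\centering
\begin{tabular}{ccc|ccc}
\hline
Link & Ends & Delay & Link & Ends & Delay\\
\hline
1 & $o\to u$ & $\delta(t)$ & 5 & $u\to v$ & $0$\\
2 & $u\to w$ & $2\eta t$ & 6 & $u\to w$ & $\eta$\\
3 & $o\to v$ & $2\eta t$ & 7 & $o\to v$ & $\eta$\\
4 & $v\to w$ & $\delta(t)$ & 8 & $o\to w$ & $1$\\
\hline
\end{tabular}
\end{table}

The idea is as follows. Links 1 and 4 are fast roads of capacity $1/2$, which together can carry nearly all the traffic. A selfish driver on the zigzag occupies both of them. The fleet avoids overloading these roads, so it moves one vehicle to the slow link 8 for each such driver. The total delay is therefore close to the zigzag flow. That flow is decided by differences between delays of order $\eta$, which we control through $\sigma$.

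\begin{prop}\label{p:main}
Let $h\ge0$ be continuous on $[0,1]$, with $h(0)=h(1)=0$. For every $\eps>0$, some delays on $\cW^+$ $\eps$-realize $h$.
\end{prop}
\begin{proof}
By uniform approximation, we may assume in addition that $h$ is Lipschitz and vanishes on $[0,\alpha_0]$ for some $\alpha_0\in(0,1)$. By scaling, we may assume that its Lipschitz constant is at most $1/3$. Then
\begin{equation}\label{hbound}
h(\alpha)\le\tfrac13\min\{\alpha,1-\alpha\}.
\end{equation}
Both functions $\alpha\pm h(\alpha)$ increase at a rate between $2/3$ and $4/3$. So the formula
\begin{equation}\label{sigma}
\sigma\Big(1-\frac{\alpha+h(\alpha)}2\Big)=\frac2{\alpha-h(\alpha)},\quad\alpha\in[\alpha_0,1],
\end{equation}
defines an increasing Lipschitz bijection from $[1/2,1-\alpha_0/2]$ to $[2,2/\alpha_0]$. Extend it by $\sigma(r)=4r$ on $[0,1/2]$, and with slope one beyond $1-\alpha_0/2$. For $0<\alpha<\alpha_0$, we have $\sigma(1-\alpha/2)=2/\alpha_0+(\alpha_0-\alpha)/2\le2/\alpha$. Hence
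\begin{equation}\label{sigma2}
\sigma\Big(1-\frac{\alpha+h(\alpha)}2\Big)\le\frac2{\alpha-h(\alpha)},\quad\alpha\in(0,1].
\end{equation}

Let $\eta\le1/6$, let $\delta$ solve \eqref{ode} with $\kappa=1/2$ and $c=2$, and use the delays of Table~\ref{tab}. The game is symmetric under the exchange of links $1\leftrightarrow4$, $2\leftrightarrow3$, $6\leftrightarrow7$. Consider any equilibrium at any share, and write $z:=F_5$ and $g:=F_8$. Counting the flow on each path gives
\begin{equation}\label{count}
F_1+F_4=1+z-g.
\end{equation}

\textit{Step 1: $T$ is close to $g$.}
If $z>0$, some class weakly prefers the zigzag to $(7,4)$, which implies $d_1\le\eta$. If $z=0$, then $\min\{F_1,F_4\}\le1/2$ by \eqref{count}, so $\min\{d_1,d_4\}\le2\eta$. In both cases, one of the paths $(1,6)$ and $(7,4)$ shows that $\theta\le3\eta$. In particular, no selfish driver uses link 8.

Since $\mu\le m_8=1$, every link used by the fleet has marginal delay at most one. So
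\begin{equation}\label{ysig}
y_l\,\sigma(r_l)\le1,\qquad l=1,4.
\end{equation}
Let $l\in\{1,4\}$. If $F_l\ge1/2$, then $r_l\ge2$ and $y_l\le1/\sigma(2)<1/2$, so selfish drivers use $l$. Thus
\begin{equation}\label{full}
F_l\ge1/2\ \Rightarrow\ 2\eta\le d_l\le\theta .
\end{equation}
It follows that $r_1,r_4\le3$ in all cases. Every path other than link 8 then has delay at most $6\eta$, and
\begin{equation}\label{Tg}
g\le T\le g+6\eta.
\end{equation}

\textit{Step 2: if $g=0$, then $h(\alpha)=0$.}
By \eqref{count} and symmetry, we may assume $F_1\ge1/2$. By \eqref{full}, $2\eta\le d_1\le\theta\le\eta+d_4$, so $r_1,r_4\ge1$. Since $\sigma(1)\ge2/\alpha_0$, inequality \eqref{ysig} gives $y_1,y_4\le\alpha_0/2$. Every path other than link 8 uses link 1 or link 4. Hence $\alpha\le y_1+y_4\le\alpha_0$ and $h(\alpha)=0$.

\textit{Step 3: the structure of equilibria with $g>0$.}
Here the fleet uses link 8, so $\mu=1$. The paths $(1,6)$ and $(7,4)$ show that $m_1,m_4\ge1-\eta$. The zigzag then has marginal delay larger than one, so it carries only selfish drivers, and
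\begin{equation}\label{alpha}
\alpha=y_1+y_4+g.
\end{equation}
For $l=1,4$, we also get $y_l\sigma(r_l)=m_l-d_l\ge1-4\eta$, and so $\sigma(r_l)\ge1/3$. With \eqref{steep} and \eqref{ysig}, this yields
\begin{equation}\label{pin}
|y_l\sigma(r_l)-1|\le4\eta,\qquad|F_l-1/2|\le6\eta.
\end{equation}

Next, let $X$ and $Y$ be the total selfish load and the total fleet load on the parallel links 2 and 6. We claim that the smaller of their delays is $\eta a$, where
\begin{equation}\label{pair}
a:=2F_2=\min\{1,\ X+1/2,\ 2(X+Y)\}.
\end{equation}
Indeed, $a\le1$, since otherwise neither class would use link 2. Clearly $a\le2(X+Y)$. We have $a+2y_2\le1$, by the equilibrium condition of the fleet if $y_2>0$, and trivially otherwise. Therefore $2a=a+2y_2+2x_2\le1+2X$.

One of these three bounds is tight. If $x_6>0$, then $a=1$. If $F_6=0$, then $a=2(X+Y)$. If $x_6=0<y_6$, then $x_2=X$ and $a+2y_2\ge1$, so $2a=1+2X$. This proves \eqref{pair}. The same formula holds for links 3 and 7.

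\textit{Step 4: if $g>0$, then $g$ is close to $h(\alpha)$.}
Take any sequence $\eta\to0$, with shares and equilibria such that $g>0$. Pass to a subsequence along which the shares, the path flows, $r_1$ and $r_4$ converge. In this step, the same symbols denote their limits. We show that $g=h(\alpha)$.

By \eqref{count}, \eqref{alpha} and \eqref{pin},
\begin{equation*}
F_1=F_4=\tfrac12,\quad g=z,\quad\alpha=y_1+y_4+z,
\end{equation*}
and $y_l\sigma(r_l)=1$ for $l=1,4$. The selfish flow is $X_1=1/2-y_1-z$ on the upper paths and $X_4=1/2-y_4-z$ on the lower paths. Set
\begin{equation*}
a_l:=\min\{1-y_l-z,\ 1-2z\},\qquad l=1,4.
\end{equation*}
By \eqref{pair}, the delays of the best upper path, of the best lower path and of the zigzag, divided by $\eta$, converge to
\begin{equation*}
r_1+a_1,\qquad r_4+a_4,\qquad r_1+r_4.
\end{equation*}
Whenever one of the selfish flows $X_1$, $X_4$, $z$ is positive, the corresponding number is the smallest of the three.

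If $y_1<y_4$, then $X_1>X_4\ge0$, $r_1>r_4$ and $a_1\ge a_4$, a contradiction. By symmetry, $y_1=y_4=(\alpha-z)/2>0$. So $r_1=r_4=:r$ and $a_1=a_4=:a$, where
\begin{equation*}
\sigma(r)=\frac2{\alpha-z},\qquad a=\min\Big\{1-\frac{\alpha+z}2,\ 1-2z\Big\}.
\end{equation*}

Suppose that $z>h(\alpha)$. By \eqref{sigma2} and the strict monotonicity of $\sigma$,
\begin{equation*}
r>1-\frac{\alpha+h(\alpha)}2>1-\frac{\alpha+z}2\ge a.
\end{equation*}
The zigzag is then used although $2r>r+a$, which is impossible.

Suppose that $z<h(\alpha)$. Then $\alpha>\alpha_0$, and $z<\alpha/3$ by \eqref{hbound}, so $a=1-(\alpha+z)/2$. By \eqref{sigma},
\begin{equation*}
r<1-\frac{\alpha+h(\alpha)}2<a.
\end{equation*}
Hence $X_1=X_4=0$ and $z=1-\alpha$. This contradicts $z<h(\alpha)$ and \eqref{hbound}. Therefore $g=z=h(\alpha)$.

Steps 2 and 4 show that $g-h(\alpha)\to0$ as $\eta\to0$, uniformly over all shares and all equilibria. The statement follows from \eqref{Tg}.
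\end{proof}

\begin{thm}[Universality]\label{t:univ}
If $\cG$ contains $\cU$, then $\cA(\cG)=\Aall$. That is, for every continuous $\varphi:[0,1]\to[1,\infty)$ with $\varphi(1)=1$ and every $\eps>0$, there are regular delays on $\cG$ such that, at every share $\alpha\in[0,1]$, the PoA of every equilibrium is within $\eps$ of $\varphi(\alpha)$.
\end{thm}
\begin{proof}
Let $\varphi\in\Aall$, set $\gamma:=1/(2\varphi(0))$, and define
\begin{equation*}
\varphi_0(\alpha):=1+\max\{0,1-\alpha/\gamma\}\min_{0\le a\le\alpha}(\varphi(a)-1).
\end{equation*}
This function is continuous and non-increasing, and it equals one on $[\gamma,1]$. Moreover,
\begin{equation*}
J(\varphi_0)\le(\varphi(0)-1)\frac{\gamma}{1-\gamma}=\frac{\varphi(0)-1}{2\varphi(0)-1}\le1.
\end{equation*}
So $\varphi_0\in\Asp$. By the proof of Theorem~\ref{t:sp}, some delays on links 9 and 10 $\eps$-realize $\varphi_0$.

The function $h:=\varphi-\varphi_0$ is continuous and non-negative, and it vanishes at $0$ and $1$. By Proposition~\ref{p:main}, some delays on $\cW^+$ $\eps$-realize $h$. Together, these delays $2\eps$-realize $\varphi$ on $\cU$. Since $\eps$ is arbitrary, Lemma~\ref{l:transfer} completes the proof.
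\end{proof}

\subsection{Affine delays}

Affine delays with positive slopes make the game strongly monotone, so the equilibrium load is unique \cite[Proposition 1]{toso}. Even in this class, no comparison between two shares below one holds on all networks.

\begin{prop}\label{p:aff}
Let $n\ge2$, let $0\le\alpha_1<\dots<\alpha_n<1$, and let $v_1,\dots,v_n$ be distinct real numbers. There is a network with at most $6(n-1)$ links, and affine delays with positive slopes, such that $\poa(\alpha_i)<\poa(\alpha_j)$ whenever $v_i<v_j$.
\end{prop}
\begin{proof}
For $b\in[0,1)$, we describe two blocks whose total delay is $1$ for all $\alpha\le b$. By Remark~\ref{r:aff}, it is enough to exhibit one equilibrium at each share.

The \textit{falling block} has two parallel links with delays $t$ and $1+b$. For $\alpha\le b$, all traffic uses the first link. For $\alpha>b$, the fleet moves $(\alpha-b)/2$ to the second link, which equalizes the marginal delays. Then $T=1-(\alpha-b)(2-\alpha-b)/4<1$.

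The \textit{rising block} consists of $\cW$ and link 8, with $d_1(t)=d_4(t)=t$, $d_2=d_3=1/2$, $d_5=0$ and $d_8=1+b/2$. For $\alpha\le b$, each class splits evenly between $(1,2)$ and $(3,4)$. For $b<\alpha\le(1+b)/2$, the fleet sends $b/2$ along each of these two paths and $\alpha-b$ along link 8. The selfish drivers then send $(1+b)/2-\alpha$ along each of the two paths and $\alpha-b$ along the zigzag.

In both cases $F_1=F_4=1/2$, so every path of $\cW$ has delay $1$. The marginal delay is $1+\min\{\alpha,b\}/2$ on $(1,2)$ and $(3,4)$, and $1+\min\{\alpha,b\}$ on the zigzag. These flows are therefore equilibria. In the second case $T=1+b(\alpha-b)/2$, which exceeds one if $b>0$.

We join blocks in series, for $i=1,\dots,n-1$ in turn. At stage $i$, choose $b\in(\alpha_i,\alpha_{i+1})$ with $\alpha_{i+1}\le(1+b)/2$. A block with this parameter, scaled by a positive factor, adds the same amount to $T(\alpha_1),\dots,T(\alpha_i)$. By choosing its type and the factor, or by adding no block, we can make $T(\alpha_{i+1})-T(\alpha_i)=v_{i+1}-v_i$. In the end, $T(\alpha_i)-v_i$ does not depend on $i$.

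Finally, add a small positive slope to every link. By the compactness argument of Lemma~\ref{l:reg}, applied at each $\alpha_i$, the strict inequalities persist.
\end{proof}

\section{Examples}\label{s5}

\subsubsection*{Example 1}
Take Pigou's network, with two parallel links of delays $t$ and $1$. The fleet sends $\alpha/2$ along the second link, so $\theta(\alpha)=1-\alpha/2$ and $T(\alpha)=1-\alpha/2+\alpha^2/4$. This equals $(K\theta)(\alpha)$, and $T^\omega=3/4$ is the mean of $\theta$. Hence $\poa(\alpha)=1+(1-\alpha)^2/3$, and both sides of \eqref{identity} equal $1/3$.

\subsubsection*{Example 2}
Take the grid with nodes $\{0,\dots,M\}\times\{0,\dots,N\}$, where $M\ge5$ and $N\ge6$. All links point east or north, the origin is $(0,0)$, and the destination is $(M,N)$. This network contains $\cU$. The links of $\cU$ are represented by the following routes, given by their corners:
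\begin{itemize}
\item link 1 is $(0,2)\to(2,2)$, and link 5 is $(2,2)\to(3,2)$;
\item link 4 is $(3,2)\to(4,2)\to(4,4)$;
\item link 8 is $(0,2)\to(0,5)\to(4,5)$;
\item the pairs $\{3,7\}$, $\{2,6\}$ and $\{9,10\}$ are the two ways around the unit squares with lower left corners $(1,0)$, $(2,3)$ and $(4,5)$, respectively.
\end{itemize}
One grid link on each route is identified with the link of $\cU$, and the others are connectors. The remaining connectors form the routes $(0,0)\to(0,2)$, $(0,0)\to(1,0)$, $(2,1)\to(3,1)\to(3,2)$, $(2,2)\to(2,3)$ and $(3,4)\to(4,4)\to(4,5)$, together with any route from $(5,6)$ to $(M,N)$.

Apply Theorem~\ref{t:univ} to $\varphi(\alpha)=1+100\sin^2(10\pi\alpha)$. We obtain increasing convex delays on the grid for which every equilibrium is within one percent of optimal at the shares $0\%,10\%,\dots,100\%$. At the shares $5\%,15\%,\dots,95\%$, every equilibrium has more than one hundred times the optimal total delay.

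\section{Conclusion}\label{s6}

Up to uniform approximation, we have determined how traffic efficiency can depend on the size of a coordinated fleet under convex delays. On series-parallel networks with a choice of route, the only restrictions are monotonicity and the integral bound \eqref{budget}. On networks that contain $\cU$, there are none beyond the definition of the PoA. A guarantee about the effect of a growing fleet on such networks must therefore use quantitative information about the delays.

Several questions remain open. We have not determined $\cA(\cG)$ for networks that are not series-parallel and do not contain $\cU$, and we do not claim that $\cU$ is the smallest network on which every curve is attainable. For delays of a fixed form, such as affine or quartic ones, the set of attainable curves is also unknown, since Proposition~\ref{p:aff} controls only the order of finitely many values. Finally, it would be useful to know which networks with several origin-destination pairs admit a principle like Proposition~\ref{p:min}.

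\end{document}
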